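# From True to Certified Robustness by Randomized Ablation: A Tight Root Law for Fixed-Order Classifiers with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized ablation (Levine and Feizi 2020) certifies robustness to sparse attacks by voting over random subsets of pixels. We ask how much of the robustness attainable on a task it can certify, given the best base classifier and retention constant. We answer this for classifiers of order $\ell$, whose scores are sums of terms that each depend on at most $\ell$ pixels. Fix $\ell$, the alphabet and the number of classes. We show that a single ablation classifier certifies radius $\Omega(R^{1/\ell})$ at every image where given $[0,1]$-valued scores keep a constant margin under all changes of $R$ pixels. This bound does not depend on the image size, and no margin is needed when $R$ is a constant fraction of the image. For every $\ell\ge2$, we show that the bound is optimal up to a constant factor. Non-uniform and adaptive masks improve its worst case by at most a logarithmic factor, provided the correct class receives three quarters of the votes. The main tool is a new sampling theorem: a bounded multilinear polynomial of degree $\ell$ can be estimated to constant accuracy, at some point within $R$ coordinate changes of the input, from a uniformly random $O(R^{-1/\ell})$ fraction of the coordinates. The base classifiers we construct are not claimed to be computationally efficient.

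## Introduction

A sparse, or $L_0$, adversary may replace a limited number of pixels of an image by arbitrary values. Because the failure of known attacks proves little, there is much interest in classifiers that come with a *certificate*: a radius within which the prediction provably cannot change.

Randomized ablation (Levine and Feizi 2020) is a simple way to obtain one. A base classifier sees $k$ random pixels out of $d$, and the final prediction is its most likely output. A small attack is rarely seen, so it can move few votes. On MNIST, Levine and Feizi certify a median of 8 pixels for a classifier on which their attack needs a median of 31.

Jia et al. (2022) proved that a slight refinement of this certificate is tight if only the class probabilities of a given base classifier are known. This does not tell us what a better base classifier could achieve. Other $L_0$ defenses (Lee et al. 2019; Hammoudeh and Lowd 2023; Pal, Vidal, and Sulam 2024) have been compared with ablation experimentally. The impossibility results of Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) concern additive noise and other norms.

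In this work, we study the following question. If some classifier is *truly* robust to $R$ pixels on a set of images, what radius can randomized ablation *certify* on that set? We show that the answer is governed by the *order* $\ell$ of the classifier, the largest number of pixels that interact in one term of its scores. Examples of order-$\ell$ classifiers include weighted ensembles of depth-$\ell$ trees, polynomial kernel machines of degree $\ell$, and ablation classifiers that retain $\ell$ pixels.

The difficulty is that a score may depend heavily on a few pixels, whose locations are determined by the rest of the image. A random mask will miss them. Robustness lets us replace them by a fixed color, but this can make other pixels decisive, and so on. We show that this cascade can be followed using only random samples, and that it can be stopped after a number of rounds independent of $d$ and $R$.

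Our construction is related to simulations of query algorithms by random samples (Katz and Trevisan 2000; Dall'Agnol, Gur, and Lachish 2021; Goldberg, Gur, and Saraogi 2025; 2026). Those works start from an algorithm that reads $\ell$ symbols and has a substantial advantage over guessing. For an order-$\ell$ classifier, every such algorithm may have vanishing advantage. The Discussion gives a detailed comparison.

For a fixed order, alphabet and number of classes, our contributions are:

- We convert true robustness $R$ with a constant margin into an ablation certificate of $\Omega(R^{1/\ell})$ (Theorem 2). The margin can be dropped when $R=\Omega(d)$ (Corollary 1).
- For $\ell\ge2$, we give tasks on which no base classifier or retention constant improves this by more than a constant factor (Theorem 3). Without a margin, a true radius of order $\sqrt d$ may yield only a constant certificate.
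- For $\ell\ge 2$, we show that arbitrary adaptive masks with vote share at least $3/4$ gain at most a logarithmic factor in the worst case (Theorem 4).

## Preliminaries and Notation

**Ablation.** Let $\mathcal S$ be a set of $q\ge2$ pixel values, let $\mathcal X=\mathcal S^d$, and let $c\ge2$ be the number of classes. Write $B(x,R)$ for the set of images that differ from $x$ in at most $R$ pixels.

Given a retention constant $1\le k\le d$, let $T$ be a uniformly random $k$-subset of $[d]$. The base classifier $f$ sees $x$ with every pixel outside $T$ replaced by a special symbol NULL. Let $p_y(x)$ be the probability that it returns $y$. A fixed set of $\rho$ pixels meets $T$ with probability

$$\Delta=1-\binom{d-\rho}{k}\Big/\binom dk,\qquad\text{where}\quad 1-e^{-\rho k/d}\le\Delta\le\rho k/d. \tag{1}$$

Levine and Feizi prove that $p_y$ changes by at most $\Delta$ between $x$ and any image in $B(x,\rho)$. Accordingly, label $y$ is *certified at $x$ to radius $\rho$* if $p_y(x)-\Delta>1/2$. For two classes, their two certificates both reduce to this condition when the probabilities are known exactly.

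**Order.** A function on $\mathcal X$ has *order $\ell$* if it is a sum of functions that each depend on at most $\ell$ pixels. An *order-$\ell$ classifier* returns the class with the largest of $c$ scores $P_1,\dots,P_c:\mathcal X\to[0,1]$, each of order $\ell$. It is *$(R,\gamma)$-robust at $x$ with label $y$* if

$$P_y(x')-P_{y'}(x')>\gamma\qquad\text{for all }y'\ne y\text{ and all }x'\in B(x,R).$$

The case $\gamma=0$ is ordinary robustness. Only the scores are bounded; the absolute values of their terms may have a very large sum.

**Polynomials.** Unless stated otherwise, polynomials are multilinear, in $n$ real variables, and of degree at most $\ell$. We write $\|F\|_\infty$ for the maximum of $|F|$ on $[-1,1]^n$, and $\|F\|_2$ for the Euclidean norm of the coefficients. The polynomial $F_K$ is obtained by setting the variables outside $K$ to zero, which increases neither norm. The degree-$j$ part of $h\mapsto F(u+h)$ is

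$$D_u^jF(h)=\sum_{|S|=j}\partial_SF(u)\prod_{i\in S}h_i .$$

The symbol $\lesssim$ hides a factor depending only on $\ell$. For $L\ge1$, $w\in[-L,L]^n$ and $u\in[-1,1]^n$,

$$|F(w)|\lesssim L^\ell\|F\|_\infty,\qquad \|D_u^jF\|_\infty\lesssim\|F\|_\infty. \tag{2}$$

Indeed, the coefficients of a univariate polynomial of degree at most $\ell$ are $\lesssim$ its largest absolute value on $[0,1]$. Apply this first to $\tau\mapsto F(\tau w/L)$, and then to $\tau\mapsto F(u+\tau h)$ with $h\in[-1,1]^n$.

**Samples.** A *sample of $u$ at rate $\theta$* reveals each coordinate independently with probability $\theta$. We set $\hat u_i=u_i/\theta$ if coordinate $i$ is revealed, and $\hat u_i=0$ otherwise. One sample at rate at least $\min\{1,M\theta\}$ suffices to simulate $M$ independent samples at rate $\theta$.

## Certifiably Robust Conversion Scheme

We begin with a general theorem on polynomials, from which the certificates will follow.

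**Theorem 1.** *For every $\ell\ge1$ there is a constant $C$ with the following property. Let $F$ be multilinear of degree at most $\ell$ with $\|F\|_\infty\le1$, let $R\ge1$, and let $0<\varepsilon\le1$. There is a randomized procedure which, given a sample of any $u\in[-1,1]^n$ at rate*

$$\min\{1,\ C\varepsilon^{-6}R^{-1/\ell}\},$$

*outputs a number $v$ and a set $Z$ of at most $R$ coordinates. With probability at least $0.9$, we have $|v-F(u')|\le\varepsilon$, where $u'$ is $u$ with the coordinates in $Z$ set to zero.*

The proof uses four lemmas. The first two are standard in spirit. Lemma 1 rests on the boundedness of total $L_1$ influence (Bačkurs and Bavarian 2014; Filmus et al. 2016). Lemma 2 is a variance calculation for the rescaled-sample estimator, which was applied to bounded polynomials by Aaronson and Ambainis (2018).

**Lemma 1.** *For every polynomial $G$ and integer $r\ge1$, there is a set $K$ with $|K|\le r$ and $\|G-G_K\|_2\lesssim\|G\|_\infty/\sqrt r$.*

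*Proof.* By (2), $\sum_i|\partial_iG(u)|=\|D_u^1G\|_\infty\lesssim\|G\|_\infty$ for every $u\in\{\pm1\}^n$. For uniform $u\in\{\pm1\}^n$, every polynomial $H$ of degree at most $\ell$ satisfies $\|H\|_2\le e^\ell\,\mathbb E|H(u)|$ (O'Donnell 2014, Theorem 9.22). Hence $A:=\sum_i\|\partial_iG\|_2\lesssim\|G\|_\infty$.

Let $K$ index the $r$ largest terms of this sum, or all terms if $n\le r$. Every other term is at most $A/r$, so

$$\|G-G_K\|_2^2\le\sum_{i\notin K}\|\partial_iG\|_2^2\le A^2/r.\qquad\square$$

**Lemma 2.** *For a sample of $u\in[-1,1]^n$ at rate $\theta$, and $0\le j\le\ell$,*

$$\mathbb E\|D_{\hat u}^jF-D_u^jF\|_2^2\le2^\ell\sum_{a>j}\theta^{-(a-j)}\|D_u^aF\|_2^2 .$$

*Proof.* For $|S|=j$, Taylor expansion gives

$$\partial_SF(\hat u)-\partial_SF(u)=\sum_{U\ne\emptyset,\ U\cap S=\emptyset}\partial_{S\cup U}F(u)\prod_{i\in U}(\hat u_i-u_i).$$

The variables $\hat u_i-u_i$ are independent and centered, with variance at most $1/\theta$. The terms on the right are therefore orthogonal. Take second moments and sum over $S$. Each set of size $a$ arises as $S\cup U$ in $\binom aj\le2^\ell$ ways. $\square$

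We measure the effect of a set $K$ of coordinates at $u$ by

$$\omega(F,u,K)=\sum_{j=1}^{\ell}\|(D_u^jF)_K\|_\infty .$$

A set with small effect can still give $F(\hat u)$ a very large variance. The next lemma removes this variance by subtracting polynomials that are uniformly small whenever the effect is small.

**Lemma 3.** *Let $\|F\|_\infty\le1$, let $r\ge1$ be an integer, and let $0<\theta\le1$. From $\ell+1$ independent samples of $u\in[-1,1]^n$ at rate $\theta$, one can compute a number $v$ and a set $K$ with $|K|\le\ell r$ such that, with probability at least $0.95$,*

$$|v-F(u)|\lesssim(\theta^\ell r)^{-1/2}+\omega(F,u,K).$$

*Proof.* Let $L\ge1$ be a constant to be chosen, and put

$$\sigma_j=L^{\ell-j+1}\,\theta^{-(\ell-j)/2}\,r^{-1/2}\qquad(0\le j\le\ell).$$

Start with $F_\ell=F$. For $j=\ell,\dots,1$, do the following.

1. Using a fresh sample, compute $\hat G_j=D_{\hat u}^jF_j$.
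2. Choose $K_j$ of size at most $r$ to minimize $\|\hat G_j-(\hat G_j)_{K_j}\|_2$.
3. Consider the homogeneous degree-$j$ polynomials $Q$ in the variables $K_j$, including zero, that satisfy $\|Q-(\hat G_j)_{K_j}\|_2\le\sigma_j$. Let $Q_j$ be one that minimizes $\|Q\|_\infty$.
4. Set $F_{j-1}=F_j-Q_j$.

With the last sample, output $v=\hat G_0=F_0(\hat u)$ and $K=\bigcup_jK_j$.

Write $G_j=D_u^jF_j$, and let $E_j$ be the event $\|\hat G_j-G_j\|_2\le\sigma_j$. The event $E_\ell$ always holds, since $D_u^\ell F$ does not depend on $u$. Suppose that $E_\ell,\dots,E_j$ hold, where $j\ge1$. We show that $E_{j-1}$ is then likely.

*The subtracted polynomials are small.* For each $a\ge j$, the polynomial $(G_a)_{K_a}$ is feasible in step 3. Also $G_a=D_u^aF-\sum_{b>a}D_u^aQ_b$. By (2),

$$\|Q_a\|_\infty\le\|(G_a)_{K_a}\|_\infty\lesssim\|(D_u^aF)_{K_a}\|_\infty+\sum_{b>a}\|Q_b\|_\infty .$$

Downward induction on $a$ gives

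$$\sum_{a\ge j}\|Q_a\|_\infty\lesssim\sum_{a\ge j}\|(D_u^aF)_{K_a}\|_\infty\lesssim1, \tag{3}$$

with constants independent of $L$. In particular, $\|G_a\|_\infty\lesssim\|F_a\|_\infty\lesssim1$ for $a\ge j$.

*The remaining derivatives are small.* If $L$ is large enough in terms of $\ell$, Lemma 1 gives a set $K^*$ of size at most $r$ with $\|G_a-(G_a)_{K^*}\|_2\le\sigma_a$. By $E_a$ and the choice of $K_a$,

$$\|\hat G_a-(\hat G_a)_{K_a}\|_2\le\|\hat G_a-(\hat G_a)_{K^*}\|_2\le2\sigma_a .$$

The triangle inequality now yields $\|G_a-Q_a\|_2\le4\sigma_a$. We have $D_u^aQ_a=Q_a$, and $D_u^aQ_b=0$ for $b<a$. Therefore $D_u^aF_{j-1}=G_a-Q_a$ for every $a\ge j$.

*The next estimate is accurate.* The next sample is independent of those already used. Conditionally on them, Lemma 2 gives

$$\mathbb E\|\hat G_{j-1}-G_{j-1}\|_2^2\le2^\ell\sum_{a\ge j}\theta^{-(a-j+1)}\cdot16\sigma_a^2\le\frac{16\,\ell\,2^\ell}{L^2}\,\sigma_{j-1}^2 .$$

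For large enough $L$, Markov's inequality bounds the conditional failure probability of $E_{j-1}$ by $0.05/\ell$.

All the events thus hold with probability at least $0.95$. In that case $|v-F(u)|\le\sigma_0+\sum_a\|Q_a\|_\infty$, and (3) bounds the last sum by a constant times $\omega(F,u,K)$. $\square$

If $\omega(F,u,K)$ is large, we set the coordinates in $K$ to zero and try again. The next lemma shows that this cannot fail in many rounds, however the sets are chosen. Its dyadic decomposition is the classical one used for triangular truncation of matrices (Kwapień and Pełczyński 1970).

**Lemma 4.** *Let $\|F\|_\infty\le1$, $u\in[-1,1]^n$ and $t=2^b$. Let $K^0,\dots,K^{t-1}$ be disjoint sets, and let $u^s$ be $u$ with the coordinates in $K^0\cup\dots\cup K^{s-1}$ set to zero. Then*

$$\sum_{s=0}^{t-1}\omega(F,u^s,K^s)\lesssim(b+1)^{\ell-1}.$$

*Proof.* Define the homogeneous polynomial $\tilde F(w_0,w)=\sum_jw_0^{\ell-j}D_0^jF(w)$. By (2), $|\tilde F|\lesssim1$ on $[-1,1]^{n+1}$. Its symmetric $\ell$-linear form is

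$$\Lambda(w^1,\dots,w^\ell)=\frac1{\ell!}\,\mathbb E\Big[\xi_1\cdots\xi_\ell\,\tilde F\Big(\sum_a\xi_aw^a\Big)\Big],$$

where the $\xi_a$ are independent uniform signs. So $|\Lambda|\lesssim1$ when all arguments lie in $[-1,1]^{n+1}$.

Fix $1\le j\le\ell$. For each $s$, choose $h^s\in[-1,1]^n$ supported on $K^s$ and attaining $\|(D^j_{u^s}F)_{K^s}\|_\infty$. Write $\bar h^s=(0,h^s)$ and $\bar u^s=(1,u^s)$. Let $\Lambda_s$ be $\Lambda$ with its first $j$ arguments fixed to $\bar h^s$. Then

$$\|(D^j_{u^s}F)_{K^s}\|_\infty=\binom\ell j\,\big|\Lambda_s(\bar u^s,\dots,\bar u^s)\big|. \tag{4}$$

First consider arguments $w^1,\dots,w^{\ell-j}\in[-1,1]^{n+1}$ that do not depend on $s$. We claim that

$$\sum_s|\Lambda_s(w^1,\dots,w^{\ell-j})|\lesssim1. \tag{5}$$

Let $\alpha_s$ be the sign of $\Lambda_s(w^1,\dots,w^{\ell-j})$, and let $\xi_s^a$ be independent uniform signs. The sum in (5) equals

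$$\mathbb E\,\Lambda\Big(\sum_s\xi^1_s\bar h^s,\ \dots,\ \sum_s\xi_s^{j-1}\bar h^s,\ \sum_s\alpha_s\xi_s^1\cdots\xi_s^{j-1}\bar h^s,\ w^1,\dots,w^{\ell-j}\Big).$$

The supports of the $h^s$ are disjoint, so every argument lies in the unit cube. This proves (5).

Next we express all the $\bar u^s$ through one random vector. Write indices with $b$ binary digits, most significant first. Let $s_e$ be digit $e$ of $s$, and let $s_{<e}$ be the preceding prefix. Give each binary string $\pi$ an independent uniform sign $\zeta_\pi$, and draw $e$ uniformly from $\{0,\dots,b\}$. If $e=0$, put $w=(1,u)$ and $\eta_s=1$. Otherwise put

$$w=-\sum_{a:\,a_e=0}\zeta_{a_{<e}}\,(0,u|_{K^a}),\qquad\eta_s=s_e\,\zeta_{s_{<e}},$$

where $u|_K$ agrees with $u$ on $K$ and is zero elsewhere. In both cases $w\in[-1,1]^{n+1}$ and $|\eta_s|\le1$.

We have $a<s$ exactly when, at their first differing digit, $a$ has $0$ and $s$ has $1$. Hence

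$$(b+1)\,\mathbb E[\eta_sw]=(1,u)-\sum_{a<s}(0,u|_{K^a})=\bar u^s .$$

Taking independent copies $w^1,\dots,w^{\ell-j}$ of $w$ and using multilinearity, we get

$$|\Lambda_s(\bar u^s,\dots,\bar u^s)|\le(b+1)^{\ell-j}\,\mathbb E|\Lambda_s(w^1,\dots,w^{\ell-j})|.$$

Sum over $s$, apply (5) and (4), and then sum over $j$. $\square$

*Proof of Theorem 1.* Let $t$ be a power of two between $C_1\varepsilon^{-2}$ and $2C_1\varepsilon^{-2}$. Put

$$r=\lfloor R/(\ell t)\rfloor,\qquad\theta=C_2(\varepsilon^2r)^{-1/\ell},$$

where $C_1$ and $C_2$ are large constants depending on $\ell$. If $r=0$ or $\theta>1$, then for large $C$ the rate in the theorem is $1$, and we output $F(u)$ and $Z=\emptyset$.

Otherwise, run rounds $s=0,\dots,t-1$. In round $s$, set the variables in $K^0\cup\dots\cup K^{s-1}$ to zero in $F$. Apply Lemma 3, with fresh samples, to the resulting polynomial in the remaining variables. This gives a number $v_s$ and a set $K^s$ disjoint from the earlier sets. Finally, choose $s$ uniformly at random, and output $v_s$ and $Z=K^0\cup\dots\cup K^{s-1}$. Note that $|Z|\le t\ell r\le R$.

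Lemma 3 succeeds in the chosen round with probability at least $0.95$. Lemma 4 holds for every outcome of the samples. So, by Markov's inequality over $s$, with probability at least $0.95$,

$$\omega(F,u^s,K^s)\lesssim(1+\log_2t)^{\ell-1}/t\lesssim t^{-1/2}.$$

When both events occur, $|v_s-F(u^s)|\lesssim(\theta^\ell r)^{-1/2}+t^{-1/2}$. For large $C_1$ and $C_2$, the error is therefore at most $\varepsilon$. The total sampling rate is

$$(\ell+1)t\theta\lesssim\varepsilon^{-2-4/\ell}R^{-1/\ell}\le\varepsilon^{-6}R^{-1/\ell}.\qquad\square$$

### Robustness Certificates

The base classifier will run this entire procedure on one ablated image.

**Theorem 2.** *For every $\ell\ge1$ and $q\ge2$ there is a constant $C$ with the following property. Take an order-$\ell$ classifier with $c$ classes, an integer $1\le R\le d$, and $0<\gamma\le1$. Put*

$$\rho=\left\lfloor\frac{\gamma^6R^{1/\ell}}{C\ln c}\right\rfloor .$$

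*There are a retention constant $k$ and a deterministic base classifier $f$ such that $\Delta\le0.1$ at radius $\rho$, and $p_y(x)\ge0.9$ whenever the given classifier is $(R,\gamma)$-robust at $x$ with label $y$. In particular, every such image is certified to radius $\rho$.*

*Proof.* If $\rho=0$, take $k=d$ and let $f$ be the given classifier. Otherwise take $k=\lfloor d/(10\rho)\rfloor$, so that $\Delta\le0.1$ by (1). Since $d/\rho\ge C\ln2$, for large $C$ we have $k\ge2$ and $k\ge d/(20\rho)$.

*Encoding.* Fix a color $0\in\mathcal S$. Encode $x$ by the $n=d(q-1)$ indicators $u_{i,v}=\mathbf 1[x_i=v]$, for $v\ne0$. For a pair of classes, expand $P=P_y-P_{y'}$ in products of indicators of at most $\ell$ distinct pixels, writing $\mathbf 1[x_i=0]=1-\sum_vu_{i,v}$. This gives a multilinear polynomial $F$ of degree at most $\ell$.

At each point of $[0,1/q]^n$, the value of $F$ is the expectation of $P$ under a product distribution, so $|F|\le1$ there. Dilating this cube about its center by a factor $2q+1$ covers $[-1,1]^n$. Thus (2) gives $\|F\|_\infty\lesssim q^\ell$. Setting at most $R$ indicators to zero produces the encoding of an image in $B(x,R)$.

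*Choosing a class.* Apply Theorem 1 to a rescaling of $F$, so that the error in $F$ is at most $\gamma/2$. If $x$ is robust with label $y$ or $y'$, the sign of the estimate identifies that label with probability at least $0.9$. A majority of $O(\ln c)$ repetitions reduces the error probability to $0.02/c$.

Do this for all pairs of classes, sharing the samples between pairs. Return the class that wins all its comparisons, or an arbitrary class if there is none. At a robust image the result is wrong with probability at most $0.02$.

*Using exactly $k$ pixels.* Let $U$ be the set of pixels with a sampled indicator. Its distribution is permutation invariant and does not depend on $x$. For some $C'=C'(\ell,q)$,

$$\mathbb E|U|\le C'd\,\gamma^{-6}R^{-1/\ell}\ln c\le\frac{C'd}{C\rho}.$$

For large $C$, Markov's inequality gives $\Pr(|U|>k)\le0.02$.

Let $T$ be a uniform $k$-superset of $U$ if $|U|\le k$, and a uniform $k$-set otherwise. By symmetry, $T$ is uniform. Given an image ablated with mask $T$, draw all the procedure's randomness from its conditional distribution given $T$. Run the procedure if $|U|\le k$, and answer arbitrarily otherwise. This randomized base classifier is correct with probability at least $0.96$ at every robust image.

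*Removing the randomness.* Fix the random choices independently for each mask. For a fixed robust $x$, the vote share $p_y(x)$ is then an average of $\binom dk\ge\binom d2$ independent indicators, and its mean is at least $0.96$. By Hoeffding's inequality, it falls below $0.9$ with probability at most $\exp\big(-2(0.06)^2\binom d2\big)$. This is less than $q^{-d}$ for large $C$, because $d\ge C\ln2$. A union bound over images completes the proof. $\square$

This proof only uses robustness to painting pixels with one fixed color. The resulting certificate covers arbitrary changes.

The margin assumption can be removed at a cost depending on $R/d$. This matters, for example, for an ablation classifier that is truly robust but whose vote gap is too small to certify anything.

**Corollary 1.** *With a larger constant $C=C(\ell,q)$, the conclusion of Theorem 2 holds at all $(R,0)$-robust images for*

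$$\rho=\left\lfloor\frac{(R/d)^{6\ell}R^{1/\ell}}{C\ln c}\right\rfloor .$$

*In particular, for fixed $\ell$, $q$ and $c$, a true radius $\Omega(d)$ yields a certified radius $\Omega(d^{1/\ell})$.*

*Proof.* We may assume $R\ge2\ell$, since otherwise $\rho=0$. For each pair $\{y,y'\}$, the preceding proof needs only an order-$\ell$ function with values in $[-1,1]$ that is at least $\gamma$ around the robust images of label $y$, and at most $-\gamma$ around those of label $y'$. We construct such a function.

Let $P=P_y-P_{y'}$. If $P\equiv0$, neither label is ever robust, and any function will do. Otherwise rescale so that $\max|P|=1$, and choose an image $z$ with $|P(z)|=1$.

Let $\phi_x(w)$ be the expectation of $P$ after a uniformly random set of $w$ pixels of $x$ is overwritten by the corresponding pixels of $z$. As in the symmetrization of Minsky and Papert (1969), $\phi_x$ is a polynomial in $w$ of degree at most $\ell$. Indeed, the random set meets a set $S$ in exactly $V$ with probability $(w)_{|V|}(d-w)_{|S|-|V|}/(d)_{|S|}$, in falling factorials.

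Put $b=\lfloor R/(2\ell)\rfloor\ge R/(4\ell)$. Lagrange interpolation at $0,b,\dots,\ell b$ gives, for every $x$,

$$1=|\phi_x(d)|\le(d/b)^\ell\sum_{a=0}^\ell|\phi_x(ab)|. \tag{6}$$

Define $\tilde P(x)=\frac1{\ell+1}\sum_{a=0}^\ell\phi_x(ab)$. This function has order $\ell$ and values in $[-1,1]$.

Suppose $P$ has constant sign on $B(x,R)$, and let $x'\in B(x,\lfloor R/2\rfloor)$. Every $\phi_{x'}(ab)$ has that sign. By (6), $\tilde P(x')$ has that sign too, and

$$|\tilde P(x')|\ge\gamma:=\frac1{\ell+1}\Big(\frac R{4\ell d}\Big)^\ell .$$

Now follow the proof of Theorem 2 with these functions, this $\gamma$, and radius $\lfloor R/2\rfloor$. $\square$

## Results on Optimality

We now show that the exponent $1/\ell$ cannot be improved, first for uniform masks and then for adaptive ones. Both constructions use binary pixels and two classes.

### Results on Block Parities

Take $m$ disjoint blocks of $\ell$ pixels in $\{\pm1\}^d$, and fix any remaining pixels to $1$. Let $0<\beta\le1$. Draw a uniform label $y\in\{\pm1\}$. Given $y$, draw the blocks independently, so that the product of the pixels in each block has mean $y\beta$ and the block is uniform given its product.

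The *certified accuracy at $\rho$* is the probability that the correct label is certified to radius $\rho$.

**Theorem 3.** *Let $\ell\ge2$ and $\lambda=(\beta^2m)^{1/\ell}$. For every retention constant and every base classifier, even a randomized one:*

1. *The certified accuracy at any radius $\rho\ge\lambda$ is less than $1$.*
2. *The certified accuracy at any radius $\rho\ge\lambda+30\ell$ is less than $0.8$.*

*Proof.* Put $\kappa=k/d$. If $\Delta\ge1/2$, nothing is certified. Otherwise (1) gives $\kappa\rho<\ln2$, and hence $\Delta\ge\kappa\rho/2$.

The visible pixels of a partly retained block are uniform under either label. A fully retained block has Bhattacharyya coefficient $\sqrt{1-\beta^2}$ between the labels. So, if the mask contains $b$ full blocks, the two distributions of the ablated image have total variation distance at most

$$\sqrt{1-(1-\beta^2)^b}\le\beta\sqrt b .$$

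Since $\mathbb Eb\le m\kappa^\ell$, the distance for a random mask is at most $\min\{1,(\lambda\kappa)^{\ell/2}\}\le\lambda\kappa$. Therefore some label $y$ satisfies

$$\mathbb E[p_y(x)\mid y]\le\tfrac12+\tfrac12\lambda\kappa .$$

Condition on this label from now on. An image can be certified only if

$$p_y(x)-\mathbb Ep_y>\kappa(\rho-\lambda)/2. \tag{7}$$

A random variable cannot always exceed its mean, so the first claim follows.

For the second claim, put $\tau=\ell\kappa$. Let $f_T(x)\in[0,1]$ be the probability of returning $y$ with mask $T$. Take the orthogonal Hoeffding decomposition over the independent blocks, $f_T=\sum_Af_T^A$. The component $f_T^A$ vanishes unless $T$ meets every block in $A$, and $p_y^A=\mathbb E_Tf_T^A$.

A given block is met with probability at most $\tau$, and two given blocks with probability at most $\tau^2$. Thus $|p_y^A|\le\tau$ when $|A|=1$. By Cauchy–Schwarz,

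$$\sum_{|A|\ge2}\mathbb E_x(p_y^A)^2\le\tau^2\,\mathbb E_T\sum_{|A|\ge2}\mathbb E_x(f_T^A)^2\le\tau^2/4 .$$

So $p_y-\mathbb Ep_y=V+W$, where $\mathbb EW^2\le\tau^2/4$ and $V$ is a sum of independent centered terms bounded by $\tau$. Chebyshev's inequality gives $\Pr(W>5\tau)\le0.01$.

If $V$ has standard deviation at least $10\tau$, the Berry–Esseen theorem (with constant $0.8$) gives $\Pr(V>0)\le0.58$. Otherwise Cantelli's inequality gives $\Pr(V>10\tau)\le1/2$. In both cases $\Pr(V+W>15\tau)\le0.59$.

For $\rho\ge\lambda+30\ell$, the right side of (7) is at least $15\tau$. The certified accuracy is therefore at most $(1+0.59)/2<0.8$. $\square$

Compare this with the order-$\ell$ classifier whose score $P_y$ is the fraction of blocks with product $y$. It makes the same predictions as an ablation classifier with $k=\ell$, whose base classifier returns the product when the mask is a block and a coin flip otherwise. Three choices of parameters are of interest.

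- **Tightness.** Take $\beta=1$, $m=4R$ and any $d\ge4\ell R$. The classifier is $(R,1/3)$-robust at every image of the task. Yet certified accuracy $0.8$ is impossible at radii of $(4R)^{1/\ell}+30\ell$ or more. Thus the dependence on $R$ in Theorem 2 is optimal, as is the bound $\Omega(d^{1/\ell})$ in Corollary 1.
- **Necessity of a margin.** Take $d=\ell m$, $m\ge100$ and $\beta=10/\sqrt m$. By Hoeffding's inequality, the classifier is correct and robust to $\lfloor3\sqrt m\rfloor$ pixels with probability at least $1-e^{-8}$. Yet certified accuracy $0.8$ is impossible at radius $30\ell+10$. So Corollary 1 must depend on $R/d$.
- **A concrete gap.** Take $d=224^2$, $\ell=12$, $m=4096$ and $\beta=1$. The classifier withstands 2047 changed pixels at every image of the task. No choice of $f$ and $k$ certifies two pixels at all of these images.

### Results on Forrelation

Block parities become easy if the masks are aligned with the blocks. One might therefore hope to improve Theorem 2 by tailoring the masks to the task.

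A *masking scheme* is a randomized algorithm that reads distinct pixels one at a time, possibly adaptively, and then returns a label. Let $T(x)$ be the set it reads, and let $p_y(x)$ be its probability of returning $y$. A run that reads no attacked pixel is unaffected by the attack. The argument of Levine and Feizi therefore certifies radius $\rho$ when

$$p_y(x)-\max_{|S|\le\rho}\Pr\big(T(x)\cap S\ne\emptyset\big)>\tfrac12 . \tag{8}$$

**Theorem 4.** *For every $\ell\ge2$ there are $\alpha,\gamma,C>0$ such that, for infinitely many $d$, some two-class order-$\ell$ classifier on $\{\pm1\}^d$ has the following property. Suppose a masking scheme satisfies (8) and $p_y(x)\ge3/4$ whenever the classifier is $(\lfloor\alpha d\rfloor,\gamma)$-robust at $x$ with label $y$. Then $\rho\le Cd^{1/\ell}\log d$.*

We deduce this from a known query lower bound, by showing that its hard instances are robust. Let $N$ be a power of two, let $d=\ell N$, and let $H$ be the orthogonal $N\times N$ Walsh–Hadamard matrix. For $x=(z_1,\dots,z_\ell)$ with $z_a\in\{\pm1\}^N$, put $Z_a=\operatorname{diag}(z_a)$ and

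$$\psi_1=\mathbf 1/\sqrt N,\qquad\psi_{a+1}=HZ_a\psi_a,\qquad\operatorname{forr}(x)=\langle\psi_1,Z_\ell\psi_\ell\rangle .$$

This is the $\ell$-fold Forrelation of Aaronson and Ambainis (2018). It has order $\ell$ and values in $[-1,1]$.

Let $\delta=2^{-5\ell}$, and let $\nu_0$ be the uniform distribution. Bansal and Sinha (2021, Section 3) construct a distribution $\nu_1$ with the following properties, for fixed $\ell$ and $N\to\infty$.

- **(a)** $\nu_0(|\operatorname{forr}|\le\delta/2)=1-o(1)$, and $\nu_1(\operatorname{forr}\ge\delta)\ge\delta$.
- **(b)** The acceptance probabilities under $\nu_0$ and $\nu_1$ of any randomized decision tree of depth $o(N^{1-1/\ell}/\log N)$ differ by $o(1)$.
- **(c)** Under $\nu_1$, the vectors $z_1,\dots,z_{\ell-1}$ are jointly uniform.

Property (c) is immediate from their construction. For $a<\ell$, each coordinate of $z_a$ is rounded independently, with a mean that has as a factor an odd function of its own fresh standard Gaussian.

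*Proof of Theorem 4.* By (c), under either distribution and for $a<\ell$, each coordinate of $\psi_{a+1}$ is, given $\psi_a$, a Rademacher sum of variance $1/N$. Hence $\mathbb E\|\psi_a\|_4^4\le3/N$ for every $a\le\ell$. Call $x$ *flat* if $\sum_a\|\psi_a\|_4^4\le24\ell/(\delta N)$. Under either distribution, $x$ is flat with probability at least $1-\delta/8$.

Let $x'\in B(x,R)$ differ from $x$ on the set $S_a$ in block $a$, and mark its vectors with primes. Then

$$\|Z_a'\psi_a'-Z_a\psi_a\|_2\le\|\psi_a'-\psi_a\|_2+2\|\psi_a|_{S_a}\|_2 .$$

Iterating this inequality and applying Hölder's inequality gives

$$|\operatorname{forr}(x')-\operatorname{forr}(x)|\le2R^{1/4}\sum_a\|\psi_a\|_4 .$$

For flat $x$ and $R=\lfloor\alpha d\rfloor$, this is at most $\delta/8$ if $\alpha=\alpha(\ell)$ is small enough.

Take the scores $P_1=(1+\operatorname{forr})/2$ and $P_0=(1+3\delta/4)/2$, and let $\gamma=\delta/20$. This classifier is $(R,\gamma)$-robust with label $1$ at flat images with $\operatorname{forr}\ge\delta$. It is $(R,\gamma)$-robust with label $0$ at flat images with $|\operatorname{forr}|\le\delta/2$.

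Now take a masking scheme as in the theorem, with $\rho\ge1$. Draw $\rho$ independent uniform pixels to form a set $S$. Run the scheme, but stop and flip a coin if it is about to read a pixel of $S$. Write $\Delta_x$ for the maximum in (8). At a robust image, this algorithm is correct with probability at least

$$p_y(x)-\tfrac12\Delta_x=\tfrac12p_y(x)+\tfrac12\big(p_y(x)-\Delta_x\big)>\tfrac58 .$$

The probability that it reads $\lceil4d/\rho\rceil$ pixels without meeting $S$ is at most $e^{-4}$. Cutting it off at that point leaves success probability above $0.6$. A majority of $O_\ell(1)$ repetitions then gives a decision tree of depth $O_\ell(1+d/\rho)$, with error at most $\delta/8$ at every robust image.

By (a), this tree accepts with probability at least $3\delta/4$ under $\nu_1$, and at most $\delta/4+o(1)$ under $\nu_0$. By (b), its depth is $\Omega_\ell(N^{1-1/\ell}/\log N)$. Rearranging gives the bound on $\rho$. $\square$

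## Discussion

### Comparison to Sample-Based Simulation of Local Algorithms

A base classifier is a *sample-based* algorithm in the language of property testing. The table compares sampling rates for fixed $\ell$, a fixed alphabet, and robustness to a constant fraction of the input.

| Work | Starting point | Sampling rate |
|---|---|---|
| Katz and Trevisan (2000) | $\ell$-query local decoder | $O(d^{-1/\ell})$ |
| Dall'Agnol, Gur, and Lachish (2021) | adaptive $\ell$-query algorithm, robust for one label | $d^{-1/O(\ell^2\log^2\ell)}$ |
| Goldberg, Gur, and Saraogi (2025) | non-adaptive $\ell$-query relaxed decoder | $d^{-\Theta(1/\ell)}$ |
| Corollary 1 | any order-$\ell$ classifier, robust for both labels | $O(d^{-1/\ell})$ |

Goldberg, Gur, and Saraogi (2026) treat adaptive relaxed decoders using a capped Horvitz–Thompson estimator.

The idea of overwriting influential coordinates comes from this line of work. There, influence is measured by the probability of being queried. An order-$\ell$ score need not come from a useful query algorithm: by Theorem 4, even a robust one may require nearly $d^{1-1/\ell}$ queries. Lemmas 3 and 4 use only boundedness, and Corollary 1 needs no gap between the scores. On the other hand, we guarantee nothing at non-robust inputs, so our results do not subsume those for testers or relaxed decoders.

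### Comparison to Polynomial Estimation

Aaronson and Ambainis (2018) proposed estimating bounded block-multilinear polynomials with $O(n^{1-1/\ell})$ queries. Aaronson et al. (2021) described a flaw in that argument, and Bravyi et al. (2021) proved the corresponding bound for quantum query algorithms. These algorithms choose which coordinates to read, which an ablation classifier cannot do.

With uniform samples, even $F(u)=u_1$ requires a constant sampling rate. Theorem 1 shows that allowing the evaluation point to move in a small constant fraction of its coordinates is enough to reach $O(n^{1-1/\ell})$ uniform samples.

### Limitations

Theorem 2 is asymptotic. Its constant is large, its base classifier uses exhaustive search, and it does not improve the reported certificates on MNIST, CIFAR-10 or ImageNet. We do not know whether its dependence on the alphabet is necessary. Without a margin, our bounds do not match for $\sqrt d\ll R\ll d$. Finally, Theorems 3 and 4 concern certificates that compare a vote share with the probability of reading an attacked pixel. They do not restrict other methods of verification.

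## Conclusion

We determined how much true robustness randomized ablation can certify for classifiers of fixed order $\ell\ge2$, with a fixed alphabet and number of classes. With a constant margin, or with a true radius proportional to the image size, the worst-case answer is $\Theta(R^{1/\ell})$. Among schemes with vote share at least $3/4$, the uniform masks of Levine and Feizi are within a logarithmic factor of the best adaptive masks for this guarantee.
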